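# A CONVERSE TO THE UNION BOUND AND THE LOCATION OF SHARP THRESHOLDS FOR V-C CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Select the points of a finite set independently, and consider the probability that some member of a class of V-C dimension at most $d$ is wholly selected. We prove that the best union bound for this probability can be reversed, at the price of a factor $e^\varepsilon$ in the selection probabilities and a constant depending only on $d$ and $\varepsilon$. Hence, in bounded dimension, every sharp threshold is asymptotic to the expectation threshold, and Lyons' formula for the critical probability of a tree extends to all closed V-C classes on a countable set. A companion inequality treats the probability that an i.i.d. sample misses some member of a V-C class of small sets.

## 1. INTRODUCTION

**The results.** Let $\mathcal A$ be a nonempty class of subsets of a set $V$. Its trace on $K\subset V$ is $\mathcal A|K=\{A\cap K:A\in\mathcal A\}$. The class has V-C dimension at most $d$ if no set $K$ of $d+1$ points has all its subsets in $\mathcal A|K$. We always take $d\ge1$.

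First let $V$ be finite or countable. Given $p=(p_x)\in(0,1]^V$, let $W_p$ be the random set that contains each $x$ independently with probability $p_x$. For $c>0$, the symbol $cp$ stands for $(\min(1,cp_x))$. Put

$$P(p)=\Pr\{A\subset W_p\text{ for some }A\in\mathcal A\}.$$

A *cover* of $\mathcal A$ is a family $\mathcal U$ of nonempty finite sets such that every $A\in\mathcal A$ contains a member of $\mathcal U$. Write $p^S=\prod_{x\in S}p_x$. The union bound gives

$$P(p)\le w(p):=\inf_{\mathcal U}\sum_{S\in\mathcal U}p^S,\tag{1}$$

the infimum being over all covers. In this setting we assume that $\emptyset\notin\mathcal A$ and that $\mathcal A$ is closed in $\{0,1\}^V$. Closedness is automatic when $V$ is finite. Our main result reverses (1).

**Theorem 1.** *If $\mathcal A$ has dimension at most $d$, then for every $p$ and $0<\varepsilon\le1$,*

$$P(e^\varepsilon p)\ \ge\ \frac{w(p)}{w(p)+L},\qquad L=\frac4\varepsilon\Big(\frac{8d}{\varepsilon^2}\Big)^d.\tag{2}$$

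The factor $e^\varepsilon$ may be arbitrarily close to 1. The constant $L$ does not depend on $p$, on the number of sets, or on their sizes, which may be infinite.

Next let $X_1,X_2,\dots$ be i.i.d. with an arbitrary distribution $\mu$ on a measurable space, and let $\mu_m$ be the empirical distribution of the first $m$ observations. For a countable class $\mathcal A$ of measurable sets put $Q_0=1$ and

$$Q_m=\Pr\{\mu_m(A)=0\text{ for some }A\in\mathcal A\},\qquad H_n=\inf\sum_j e^{-n\mu(S_j)}.$$

Here the infimum is over finite families of measurable sets $S_j$ such that $\min_j\mu(S_j\setminus A)\le1/n$ for every $A\in\mathcal A$. The letter $C$ denotes absolute constants, not always the same.

**Theorem 2.** *Let $\mathcal A$ have dimension at most $d$, let $0<\varepsilon\le1$, and suppose that $\mu(A)\le\varepsilon^2/16$ for at least one $A\in\mathcal A$. Then for every $n\ge1$,*

$$\frac1{L'}\,Q_{\lceil(1+\varepsilon)n\rceil}\ \le\ H_n\ \le\ L'\,Q_{\lfloor(1-\varepsilon)n\rfloor},\qquad L'=(Cd/\varepsilon)^{Cd}.\tag{3}$$

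Section 5 gives applications to thresholds, percolation and nearest neighbor estimates. It also contains a converse for general deviations of $\mu_n$ from $\mu$. That converse is weaker, since its constant grows with the size of the sets.

## 2. HISTORICAL NOTES

Write $D_n=\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|$. Vapnik and Chervonenkis (1971) estimated the tail of $D_n$ by a union bound over the traces of $\mathcal A$ on a double sample. Devroye and Wagner (1980) adapted the method to small sets. By repeating their estimate at the sample sizes $n,2n,4n,\dots$, Zhao (1985) obtained, for $\sup_{\mathcal A}\mu(A)\le\delta\le1/8$ and $s=d+1$,

$$\Pr\{D_n>t\}\le5(2n)^se^{-nt^2/(91\delta+4t)}+7(2n)^se^{-n\delta/68}+2^{2+s}n^{1+2s}e^{-n\delta/8}\tag{4}$$

whenever $n\ge\max(12\delta/t^2,\ 68(1+s)(\log2)/\delta)$.

The extreme deviation, in which a set receives no observation, is the subject of the $\varepsilon$-net theorem of Haussler and Welzl (1987). Bounds adapted to the class and the distribution are given by Giné and Koltchinskii (2006) and by Kupavskii and Zhivotovskiy (2020). One is led to ask how much a well chosen union bound can lose for a given class and distribution.

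For random subsets, with all $p_x$ equal, this is the question of Kahn and Kalai (2007). Define the threshold $p_c$ and the expectation threshold $q$ by $P(p_c)=1/2$ and $w(q)=1/2$. Park and Pham (2024) proved that

$$q\le p_c\le Cq\log(\ell+1)\tag{5}$$

if all members of $\mathcal A$ have at most $\ell$ points. The fractional version is due to Frankston, Kahn, Narayanan and Park (2021). In dimension $d$, Balogh, Bernshteyn, Delcourt, Ferber and Pham (2024) replaced the logarithm by a factor of order $\log(d+1)+\log^*\ell$.

Shangguan (2026) takes the comparison of these thresholds in bounded dimension further. One example considered there is the class of transversals of $d$ disjoint blocks of $b$ points. It has $q=2^{-1/d}/b$, while $p_c$ is of order $\log(d+1)/b$ for large $b$. Thus a bound $p_c\le C(d)q$ cannot hold with $C(d)$ close to 1, and we claim no novelty for bounds of that form. In (2) the loss is moved from the density to the probability. This is what allows a sharp threshold to be located exactly.

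Exact results are known for special classes. The closest is the theorem of Lyons (1990), that the critical probability of a tree is the reciprocal of its branching number. For copies of a sufficiently dense graph, Lee, Pernice, Rajaraman and Zadik (2025) show that variants of $q$ locate the transitions of the planted recovery problem. For general classes their result holds up to a constant factor.

Our proof uses the minimum fragments of Park and Pham. It also uses the idea of Balogh et al. of replacing a fragment by a trace, so that Sauer's lemma applies. The new step is to choose a fragment that is minimal at two neighboring densities. The trace can then be taken on the intersection of *all* members of $\mathcal A$ that are present. The second density puts an exponential penalty on the size of this intersection, and the sizes of the members never enter.

## 3. PROOF OF THEOREM 1

By Sauer's lemma (1972), for finite $K$ and $0<z\le1$,

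$$\big|\mathcal A|K\big|\le\sum_{i\le d}\binom{|K|}i\le z^{-d}(1+z)^{|K|}\le z^{-d}e^{z|K|}.\tag{6}$$

**Reduction.** It suffices to treat the case where $V$ is finite and $e^\varepsilon p_x\le1$ for all $x$. To see this, let finite sets $V_i$ increase to $V'=\{x:e^\varepsilon p_x\le1\}$. The set $W_{e^\varepsilon p}$ contains $V\setminus V'$. By compactness it contains a member of $\mathcal A$ if and only if it contains a member of $\mathcal A|V_i$ for every $i$. Hence $P(e^\varepsilon p)$ is the limit of the corresponding probabilities for $\mathcal A|V_i$.

If $\emptyset\in\mathcal A|V_i$, that probability is 1. Otherwise every cover of $\mathcal A|V_i$ covers $\mathcal A$, and the finite case gives the lower bound in (2). Note that $w(p)<\infty$, since by compactness finitely many singletons form a cover.

**The densities.** Set $b=\varepsilon/(4d)$ and

$$\gamma_m=\tfrac\varepsilon2(e^b-1)e^{-bm},\qquad t_1=e^\varepsilon,\qquad t_{m+1}=t_me^{-\gamma_m}\qquad(m\ge1).$$

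Since $\sum_m\gamma_m=\varepsilon/2$, we have

$$\gamma_m\le1,\qquad t_m\ge e^{\varepsilon/2},\qquad\gamma_m^{-d}\le(8d/\varepsilon^2)^de^{\varepsilon m/4}.\tag{7}$$

Let $U_x$ be independent and uniform on $[0,1]$, and put $W_m=\{x:U_x\le t_mp_x\}$. Then $W_1\supset W_2\supset\cdots$.

Call $Z\subset V$ *full* if it contains a member of $\mathcal A$. The *kernel* of a full set is

$$K(Z)=\bigcap\{B\in\mathcal A:B\subset Z\}.$$

Write $P=P(e^\varepsilon p)=\Pr\{W_1\text{ is full}\}$.

**A random cover.** Let $\mathcal U_m$ consist of the sets $S\subset V$ for which $Z=W_m\cup S$ is full and

$$|S|\ge m,\qquad S\in\mathcal A|K(Z),\qquad K(Z)\setminus S\subset W_{m+1}.\tag{8}$$

We claim that $\bigcup_{m\ge1}\mathcal U_m$ is a cover of $\mathcal A$ whenever $W_1$ is not full.

Fix $A\in\mathcal A$ and define

$$\tau_m=\min\{|T|:T\subset A,\ W_m\cup T\text{ is full}\}.$$

Then $\tau_1\ge1$ and $\tau_m\le|A|$ for all $m$. Let $m\ge1$ be the least integer with $\tau_{m+1}\le m$. We have $\tau_m\ge m$. This was just noted for $m=1$, and for $m>1$ it follows from the minimality of $m$.

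Choose $T\subset A$ with $|T|\le m$ and $B_0\in\mathcal A$ with $B_0\subset W_{m+1}\cup T$. The set $Z=W_m\cup T$ contains $B_0$, so it is full. If $B\in\mathcal A$ and $B\subset Z$, then $W_m\cup(T\cap B)$ is full, whence $|T\cap B|\ge\tau_m\ge m$. Therefore $|T|=m$ and $T\subset B$. Since this holds for every such $B$,

$$T\subset K(Z)\subset B_0.$$

Take $S=A\cap K(Z)$. From $T\subset S\subset Z$ we get $|S|\ge m$ and $W_m\cup S=Z$. Also $K(Z)\setminus S\subset B_0\setminus T\subset W_{m+1}$. Thus $S\in\mathcal U_m$ and $S\subset A$, which proves the claim. Consequently

$$(1-P)\,w(p)\le\sum_{m\ge1}E\sum_{S\in\mathcal U_m}p^S.\tag{9}$$

**The weight of the cover.** Fix $m$, a full set $Z$ with kernel $K$, and $S\in\mathcal A|K$. The event $\{W_m\cup S=Z\}$ depends only on the variables $U_x$ with $x\notin S$, so

$$\Pr\{W_m=Z\}=t_m^{|S|}\,p^S\,\Pr\{W_m\cup S=Z\}.$$

Given that event, the points of $K\setminus S$ belong to $W_{m+1}$ independently, each with probability $e^{-\gamma_m}$. Hence

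$$\begin{aligned}p^S\Pr\{W_m\cup S=Z,\ K\setminus S\subset W_{m+1}\}&=\Pr\{W_m=Z\}\,t_m^{-|S|}e^{-\gamma_m(|K|-|S|)}\\&=\Pr\{W_m=Z\}\,t_{m+1}^{-|S|}e^{-\gamma_m|K|}.\end{aligned}$$

Sum over $S\in\mathcal A|K$ with $|S|\ge m$. By (6) there are at most $\gamma_m^{-d}e^{\gamma_m|K|}$ terms, so the dependence on $|K|$ cancels. Summing next over the full sets $Z$ and using (7), we obtain

$$E\sum_{S\in\mathcal U_m}p^S\le\Pr\{W_m\text{ is full}\}\,t_{m+1}^{-m}\gamma_m^{-d}\le P\,(8d/\varepsilon^2)^de^{-\varepsilon m/4}.\tag{10}$$

Since $\sum_{m\ge1}e^{-\varepsilon m/4}\le4/\varepsilon$, (9) and (10) give $(1-P)w(p)\le LP$. This is (2). ∎

## 4. PROOF OF THEOREM 2

We use the packing bound of Haussler (1995). In a class of dimension at most $d$, a family whose pairwise symmetric differences have probability greater than $r\in(0,1]$ has at most $e(d+1)(2e/r)^d$ members. Taking a maximal separated family gives the following consequence for a measure $\kappa$ of total mass $u$. The class has a subclass of at most

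$$M(u)=(C(1+u))^d\tag{11}$$

sets that approximates each member within $1/2$ in the distance $\kappa(A\triangle B)$. We call such a subclass a *net*.

We also need the classical double sample argument in Poisson form.

**Lemma.** *Let $N$ be a Poisson process whose intensity $\kappa$ has total mass $u$, and let $\mathcal C$ be a countable class of dimension at most $d$. For $0<z\le1$,*

$$E\sup_{B\in\mathcal C}e^{\kappa(B)}1\{N(B)=0\}\le z^{-d}e^{2zu}.\tag{12}$$

*Proof.* For an independent copy $N'$ we have $e^{\kappa(B)}=E2^{N'(B)}$. So the left side is at most $E\sup_B2^{N'(B)}1\{N(B)=0\}$. Given $N+N'$, the points are assigned to $N$ or $N'$ by fair coins. The variable under the supremum then depends only on the trace of $B$, and has mean 1. Bound the supremum by the sum over traces and apply (6). The total number $J$ of points is Poisson with mean $2u$, and $E(1+z)^J=e^{2zu}$. ∎

Put $\nu=n\mu$. Take a Poisson process with intensity $\nu\otimes dt$, where the second coordinate is a mark in $[0,\infty)$. Let $N_t$ be the set of points with mark at most $t$. Points at the same location are distinguished by their marks. Write

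$$R(t)=\Pr\{N_t\text{ misses some }A\in\mathcal A\}.$$

We first prove

$$R(1+\varepsilon)\le e^2(4/\varepsilon)^dH_n,\tag{13}$$

$$H_n\le(Cd/\varepsilon)^{Cd}R(1-\varepsilon/2).\tag{14}$$

Neither of these requires any set to be small.

**Proof of (13).** Let $(S_j)$ be admissible in the definition of $H_n$. Apply (12) to the class $\{A\cap S_j:\nu(S_j\setminus A)\le1\}$, with $\kappa=(1+\varepsilon)\nu|_{S_j}$ and $z=\varepsilon/4$. By Markov's inequality, the probability that $N_{1+\varepsilon}$ misses one of these sets is at most

$$e^{-(1+\varepsilon)(\nu(S_j)-1)}(4/\varepsilon)^de^{\varepsilon\nu(S_j)}\le e^2(4/\varepsilon)^de^{-\nu(S_j)}.$$

Summing over $j$ proves (13).

**Proof of (14).** Let $\mathcal A'$ be a net of $\mathcal A$ for $\nu$. It is enough to construct sets $S_j$ with $\min_j\nu(S_j\setminus A)\le1/2$ for each $A\in\mathcal A'$. Set

$$\gamma_m=\frac\varepsilon{4m(m+1)},\qquad s_1=1-\frac\varepsilon2,\qquad s_{m+1}=s_m+\gamma_m,$$

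so that $s_m\le1-\varepsilon/4$.

Say that a configuration $Z$ *has a gap* if it misses a member of $\mathcal A'$. In that case let $K(Z)$ be the intersection of all members that it misses. Call a set $T$ of $m$ points of $N_{s_m}$ *critical* if

(i) $Z=N_{s_m}\setminus T$ has a gap and the points of $T$ lie in $K(Z)$;

(ii) no point of $N_{s_{m+1}}\setminus N_{s_m}$ lies in $K(Z)$.

Suppose that $N_{s_1}$ has no gap. We show that every $A\in\mathcal A'$ contains a critical set. Let $\tau_m$ be the least number of points lying in $A$ whose removal from $N_{s_m}$ produces a gap. Then $1\le\tau_1$ and $\tau_m\le N_1(A)<\infty$. As before, the least $m\ge1$ with $\tau_{m+1}\le m$ satisfies $\tau_m\ge m$.

Choose a set $T$ of at most $m$ points in $A$ such that $N_{s_{m+1}}\setminus T$ misses some $B_0\in\mathcal A'$. Then $Z=N_{s_m}\setminus T$ misses $B_0$. Whenever $Z$ misses $B\in\mathcal A'$, removing from $N_{s_m}$ only its points of $T$ that lie in $B$ produces a gap. There must be at least $m$ such points. Thus $|T|=m$, $T\subset N_{s_m}$, and the points of $T$ lie in $K(Z)\subset B_0$. This gives (i) and (ii).

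Now define a random family. If $N_{s_1}$ has a gap, take the single set $\emptyset$, of weight 1. Otherwise take, for each critical $T$, a net of

$$\{A\cap K:A\in\mathcal A',\ A\supset T\},\qquad K=K(N_{s_m}\setminus T),\quad m=|T|.$$

In both cases the family is finite and admissible. The net belonging to $T$ contributes at most $M(\nu(K))\varphi_K(T)$ to its weight, where

$$\varphi_K(T)=\max_{A\in\mathcal A'}e^{-\nu(A\cap K)}1\{T\subset A\}.$$

Condition (ii) has conditional probability $e^{-\gamma_m\nu(K)}$ given $N_{s_m}$. The Mecke formula (Last and Penrose, 2017, Chapter 4) states that for a Poisson process $N$ of intensity $\kappa$ and $g\ge0$,

$$E\sum_{T\subset N,\,|T|=m}g(T,N\setminus T)=\frac1{m!}\int Eg(T,N)\,\kappa^m(dT).$$

Hence the expected contribution of the critical sets of size $m$ is at most

$$E\Big[1\{N_{s_m}\text{ has a gap}\}\,e^{-\gamma_mu}M(u)\,\frac{s_m^m}{m!}\int_{K^m}\varphi_K\,d\nu^m\Big],\tag{15}$$

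where now $K=K(N_{s_m})$ and $u=\nu(K)$.

For fixed $K$, let $N'$ be Poisson with intensity $\nu|_K$. Complementation preserves dimension, so (12) with $z=\gamma_m/4$ yields

$$\frac1{m!}\int_{K^m}\varphi_K\,d\nu^m\le e^uE\varphi_K(N')=E\max_{A\in\mathcal A'}e^{\nu(K\setminus A)}1\{N'(K\setminus A)=0\}\le(4/\gamma_m)^de^{\gamma_mu/2}.$$

Moreover $(1+u)^de^{-\gamma_mu/2}\le(2d/\gamma_m)^d$ for $u\ge0$. So (15) is at most $R(s_1)e^{-\varepsilon m/4}(Cd/\gamma_m^2)^d$, and

$$H_n\le R(s_1)\Big[1+(Cd/\varepsilon^2)^d\sum_{m\ge1}m^{4d}e^{-\varepsilon m/4}\Big]\le(Cd/\varepsilon)^{Cd}R(s_1).$$

This proves (14).

**Fixed sample size.** We have $R(t)=EQ_J$, where $J$ is Poisson with mean $tn$, and $Q_m$ is nonincreasing in $m$. Since $\Pr\{J\le\lceil tn\rceil\}\ge1/2$,

$$Q_{\lceil(1+\varepsilon)n\rceil}\le2R(1+\varepsilon).\tag{16}$$

The Chernoff bound for the lower tail of $J$ gives

$$R(1-\varepsilon/2)\le Q_{\lfloor(1-\varepsilon)n\rfloor}+e^{-\varepsilon^2n/8}.$$

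Because one set has measure at most $\varepsilon^2/16$, the first term on the right is at least $(1-\varepsilon^2/16)^n\ge e^{-\varepsilon^2n/8}$. Thus $R(1-\varepsilon/2)\le2Q_{\lfloor(1-\varepsilon)n\rfloor}$. Together with (13), (14) and (16), this proves (3). ∎

## 5. APPLICATIONS

**Thresholds.** Let $\mathcal A_n$ be classes of nonempty subsets of finite sets, with functions $P_n,w_n$ and thresholds $p_{c,n},q_n$. All points are now selected with the same probability. The threshold is *sharp* if $P_n(cp_{c,n})$ tends to 0 for every $c<1$ and to 1 for every $c>1$.

**Theorem 3.** *Suppose that the classes $\mathcal A_n$ have bounded dimension.*

*(a) If the threshold is sharp, then $p_{c,n}/q_n\to1$.*

*(b) For any sequence $p_n$, we have $P_n(cp_n)\to0$ for all $c<1$ if and only if $w_n(cp_n)\to0$ for all $c<1$.*

*(c) If $\sup_np_n<1$, then $P_n(cp_n)\to1$ for all $c>1$ if and only if $w_n(cp_n)\to\infty$ for all $c>1$.*

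*Proof.* By (1), $q_n\le p_{c,n}$. By (2), $P_n(e^\varepsilon q_n)\ge1/(1+2L)$ for all $n$. Sharpness therefore forces $e^\varepsilon q_n\ge e^{-\varepsilon}p_{c,n}$ for large $n$. Since $\varepsilon$ is arbitrary, (a) follows.

Part (b) and the "if" half of (c) follow directly from (1) and (2). For the remaining half, recall the inequality of Harris (1960): decreasing events are positively correlated under a product measure. For $p<1$ and an optimal cover $\mathcal U$ it gives

$$1-P(p)\ge\prod_{S\in\mathcal U}(1-p^{|S|})\ge\exp\{-w(p)/(1-p)\}.$$

Apply this at $cp_n$ with $c$ close to 1, and use the monotonicity of $w_n$ for larger $c$. ∎

The fractional expectation threshold lies between $q_n$ and $p_{c,n}$. In case (a), therefore, all three are asymptotically equal.

**Percolation.** In infinite systems the factor $e^\varepsilon$ disappears altogether.

**Theorem 4.** *For a closed class of nonempty subsets of a countable set, of finite dimension,*

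$$\sup\{p\in[0,1]:P(p)=0\}=\sup\{p\in[0,1]:w(p)=0\}.$$

*Proof.* If $w(p)=0$, then $P(p)=0$ by (1). If $w(p)>0$, then $P(p')>0$ for every $p'>p$ by (2). ∎

Take $\mathcal A$ to be the rays from the root of an infinite, locally finite tree, regarded as sets of edges. Then $w(p)$ is the infimum of $\sum_{e\in\Pi}p^{\operatorname{depth}(e)}$ over cutsets $\Pi$, and Theorem 4 is Lyons' theorem.

More generally, let $\Gamma$ be any compact set of $k$-tuples of rays, and let $\mathcal A$ consist of the unions of these tuples. A shattered set of edges must be an antichain, and a ray meets an antichain at most once. So the dimension is at most $k$. Theorem 4 then gives the exact critical probability for the occurrence of a pattern from $\Gamma$ among the open rays, with no regularity condition on $\Gamma$. For geometric patterns in fractal percolation, compare Shmerkin and Suomala (2020).

**The role of the dimension.** If a probability $\pi$ on $\mathcal A$ satisfies $\pi\{A\supset S\}\le p^S$ for all finite $S$, then summation over a cover gives $w(p)\ge1$. We use this in two examples.

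For the transversals of $k$ blocks of four points, the uniform distribution shows that $w(1/4)\ge1$. However,

$$P(e^\varepsilon/4)=\big(1-(1-e^\varepsilon/4)^4\big)^k\to0\qquad(k\to\infty).$$

A class of infinite dimension has all these examples among the subclasses of its finite traces. Hence finite dimension is necessary, as well as sufficient, for (2) to hold with a single constant on all such subclasses.

Next take $d$ disjoint binary trees, and let a member of $\mathcal A$ consist of one ray from each. The dimension is $d$, and $w(1/2)\ge1$. A binary tree percolates at density $p\ge1/2$ with probability $(2p-1)/p^2$. So $P(e^\varepsilon/2)\le(4\varepsilon)^d$ for $\varepsilon\le\log2$, and the constant in (2) must be at least $(4\varepsilon)^{-d}-1$. The best exponent of $1/\varepsilon$ thus lies between $d$ and $2d+1$.

**Nearest neighbor estimates.** Let $\mu$ be any distribution on $\mathbb R^r$. Let $a_m(x)$ be the half side of the smallest closed cube centered at $x$ that contains $k$ of the first $m$ observations, with $a_m(x)=\infty$ if $m<k$. The density estimate studied by Zhao (1985) is $k/\{m(2a_m(x))^r\}$. A uniform lower bound for it is the same as a uniform upper bound for $a_m$.

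Prescribe radii $\rho(x)>0$ on a countable set of sites. Let $F_m$ be the probability that $a_m(x)>\rho(x)$ at some site. Form $H_n$ from the cubes with centers $x$ and half sides $\rho(x)$, a class of dimension at most $d=2r$.

**Theorem 5.** *If $0<\varepsilon\le1$ and one of these cubes has measure at most $\varepsilon^2/16$, then*

$$F_{\lfloor(1-\varepsilon)n\rfloor}\ge H_n/L',\qquad F_{\lceil(1+2\varepsilon)n\rceil}\le(3/\varepsilon)^{k-1}L'H_n.$$

*Proof.* The event in question is that some cube contains fewer than $k$ observations. Thus $F_m\ge Q_m$, and the first bound follows from (3). If a cube contains fewer than $k$ points of $N_{1+2\varepsilon}$, then with conditional probability at least $(\varepsilon/3)^{k-1}$ all their marks exceed $1+\varepsilon$. Now apply (13) and argue as in (16). ∎

The same proof applies to ellipsoids or boxes whose shapes vary with $x$, with $d$ the dimension of that class.

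**General deviations.** We have not obtained a constant independent of the size of the sets for the event $\{D_n>t\}$. The double sample method can still be reversed for this event, with a loss polynomial in $n\delta$.

Draw $2n$ independent points $Y_i^\pm$ from $\mu$ and independent fair signs $\xi_i$, and put $X_i=Y_i^{\xi_i}$. Let $I(A)$ be the set of indices $i$ for which exactly one of $Y_i^\pm$ lies in $A$. Given the $Y$'s, call an event *local* if it is determined by $(\xi_i)_{i\in I(A)}$ for a single $A\in\mathcal A$. Let $H$ be the least sum of the conditional probabilities of local events that cover $\{D_n>t\}$.

**Theorem 6.** *If $\mathcal A$ is countable, has dimension at most $d$, and $\sup_{\mathcal A}\mu(A)\le\delta$, then*

$$\Pr\{D_n>t\}\le EH\le(8n\delta+1)^{2d}\Pr\{D_n>t\}+\Pr\{D_{2n}>\delta\}.\tag{17}$$

For fixed $d$ and $\delta\le1/8$, Zhao's inequality (4) makes the last term exponentially small in $n\delta$ when $n\delta/\log n\to\infty$. The factor in (17) is $n^{o(1)}$ when $n\delta=n^{o(1)}$. The proof uses the equilibrium potential of the second moment method, which is familiar for trees from Lyons (1992).

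*Proof.* The first inequality is the union bound. For the second, condition on the $Y$'s. Since $H\le1$, we may suppose that their empirical distribution is within $\delta$ of $\mu$ on $\mathcal A$.

Each member $I$ of $\mathcal I=\{I(A):A\in\mathcal A\}$ then has at most $4n\delta$ elements. The intersection $I\cap I(B)$ is determined by the trace of $B$ on $2|I|$ points. By Sauer's lemma, $\mathcal I|I$ has at most $\Delta=(8n\delta+1)^d$ members. The event $G=\{D_n>t\}$ is a union of events $G_I$, where $G_I$ is determined by $\xi_I=(\xi_i)_{i\in I}$.

Consider the sums $\sum_Ig_I$ in which $g_I\ge0$ is a function of $\xi_I$ vanishing off $G_I$. They form a finitely generated convex cone in $L^2$. Let $g=\sum_Ig_I$ be the projection of the constant 1 on this cone. Then

$$Eg=Eg^2,\qquad E(g\mid\xi_I)\ge1\text{ on }G_I.$$

Since $g$ vanishes off $G$, the Cauchy–Schwarz inequality gives $Eg\le\Pr(G)$.

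For each intersection $S$ of two members of $\mathcal I$, put

$$h_S=\sum_{J\in\mathcal I:\ S\in\mathcal I|J}E(g_J\mid\xi_S).$$

By independence, $E(g_J\mid\xi_I)=E(g_J\mid\xi_{I\cap J})$. Hence $\sum_{S\in\mathcal I|I}h_S\ge1$ on $G_I$, and the local events $\{h_S\ge1/\Delta\}$ cover $G$. Their total probability is at most

$$\Delta\sum_SEh_S\le\Delta^2Eg\le\Delta^2\Pr(G).$$

Averaging over the $Y$'s proves (17). ∎
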